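# Tight Lower Bounds for RMSProp and Adam with Arbitrary Learning-Rate Schedules in Generalized-smooth Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhou and Zou (2025) proved that RMSProp and Adam bring the average expected gradient norm of their iterates below $\epsilon$ in $\mathcal O(\epsilon^{-4})$ steps. We study how far a learning-rate schedule can improve this guarantee. For objectives that also have a Lipschitz Hessian and a bounded sublevel set, in any fixed dimension $d\ge3$, we prove that every schedule needs $\tilde\Omega(\epsilon^{-15/4})$ steps. A cyclic schedule attains this rate when the affine noise bound holds almost surely. The gain has a sharp threshold. Up to logarithms, schedules with fewer than $\epsilon^{-3/2}$ monotone pieces, such as warm-up followed by decay, still need $\epsilon^{-4}$ steps, while $\epsilon^{-3/2}$ pieces give the full gain. We also find the exact exponents for $d=1,2$. For schedules with few pieces, we find them for every order of smoothness.

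## 1 Introduction

RMSProp and Adam (Kingma & Ba, 2015) are usually run with a varying learning rate. Warm-up and decay are standard, and cyclic schedules are a common alternative (Smith, 2017; Loshchilov & Hutter, 2017). The analysis of Zhang, Zhou and Zou (2025) uses a constant rate of order $\epsilon^2$. Under coordinate-wise $(L_0,L_1)$-smoothness and affine noise variance, it gives
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|\le\epsilon \tag{1}$$
with $T=\mathcal O(\epsilon^{-4})$.

This exponent agrees with the lower bound of Arjevani et al. (2023). However, that bound lets the dimension grow with $1/\epsilon$, while the constant in the upper bound grows with the dimension. It also leaves room for gains on smoother objectives. We therefore fix the dimension $d$ and an order of smoothness $k$, and ask for the smallest $T$ that any schedule can achieve in (1). Table 1 gives the answer for Lipschitz gradients ($k=2$) and Lipschitz Hessians ($k=3$).

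| Smoothness | Schedules allowed | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|---|
| $k=2$ | all | $3$ | $4$ | $4$ |
| $k=3$ | few monotone pieces | $3$ | $7/2$ | $4$ |
| $k=3$ | all | $3$ | $13/4$ | $15/4$ |

*Table 1: Exponents of $1/\epsilon$ in the complexity of RMSProp and Adam under Assumptions 1–4. For each entry we prove matching lower and upper bounds, up to logarithms.*

### 1.1 Related work

#### 1.1.1 Lower Bounds and Schedules

**Lower bounds:** Drori & Shamir (2020) study SGD with prescribed step sizes. Theirs is the closest work, and we discuss it in Section 5. For Adam, Kim (2026) gives a lower bound in terms of the second-moment memory. Jin et al. (2026) give hard instances for the confidence level and for faster-than-affine noise growth.

**Schedules:** Geometric decay is nearly optimal for the last iterate in least squares (Ge et al., 2019). Non-monotone steps accelerate deterministic convex optimization (Altschuler & Parrilo, 2025). Decay can also speed up global optimization by SGD (Ozgul et al., 2026).

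#### 1.1.2 Smoother Objectives

**Lipschitz Hessians:** SGD with an averaged output (Fang et al., 2019) and a normalized momentum method (Cutkosky & Mehta, 2020) have complexity $\tilde{\mathcal O}(\epsilon^{-7/2})$.

**Near-critical values:** Yomdin (1983) bounded the set of values that a smooth function takes where its gradient is small. Whitney (1935) constructed a function that is nonconstant along an arc of critical points. We use Yomdin's theorem for the upper bounds and a finite version of Whitney's idea for the lower bounds. Measuring progress through function values in this way goes back to the length estimates of Łojasiewicz and Kurdyka; see Josz (2023).

## 2 Preliminaries

Fix $d\ge1$, $\beta_1\in[0,1)$, $\zeta>0$ and $v_0\ge0$, with the same $v_0$ in every coordinate. Let $m_0=0$. Given a stochastic gradient $g_t$ at $x_t$, Adam computes
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t,$$
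$$x_{t+1}=x_t-\eta_tP_tm_t,\qquad P_t=\operatorname{diag}(v_t+\zeta)^{-1/2}.$$
This is Algorithm 1 of Zhang et al. (2025) with a varying rate. RMSProp is the case $\beta_1=0$. We write $\mathcal F_t=\sigma(g_1,\dots,g_{t-1})$.

### 2.1 Technical Assumptions

Fix an integer $k\ge2$ and constants $\Delta,D_0,L_0,M,R>0$ and $D_1,L_1\ge0$.

**Assumption 1.** $f(x_1)-\inf f\le\Delta$.

**Assumption 2 (Affine noise).** $\mathbb E[g_t\mid\mathcal F_t]=\nabla f(x_t)$, and $g_{t,i}^2\le D_0+D_1(\partial_if(x_t))^2$ almost surely for each $i$.

**Assumption 3 (Coordinate-wise $(L_0,L_1)$-smoothness).** For all $x,y,i$,
$$|\partial_if(x)-\partial_if(y)|\le\big(L_0/\sqrt d+L_1|\partial_if(x)|\big)\|x-y\|.$$

**Assumption 4 (Smoothness of order $k$).** The set $\{f\le f(x_1)+1\}$ lies in the ball $B(0,R)$. On $B(0,2R)$, the derivatives of $f$ of orders $1,\dots,k-1$ are bounded by $M$ and are $M$-Lipschitz.

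Zhang et al. (2025) require the bound in Assumption 2 only in conditional expectation, and they do not impose Assumption 4. Our lower bounds therefore hold for their class as well.

An *instance* is a triple of an objective, a starting point and an oracle that satisfies Assumptions 1–4. A *tuning* is a deterministic choice of $T$, $\beta_2\in[0,1)$ and $\eta_1,\dots,\eta_T\in[0,1]$. It may depend on $\epsilon$ and on all the fixed constants. It is *$\epsilon$-accurate* if (1) holds on every instance. It has *$p$ pieces* if $\{1,\dots,T\}$ splits into $p$ intervals on which $\eta_t$ is monotone. Define
$$\rho=\min\Big\{1,\frac{d-1}{k-1}\Big\}.$$

Throughout, $\epsilon$ is sufficiently small, and $c,C>0$ depend only on the fixed constants. For the lower bounds, $R$ must exceed a constant determined by the others.

### 2.2 Challenges and Insights

**Challenge 1: a schedule can vary on every time scale.** It can make progress in short bursts and use tiny steps the rest of the time.

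*Insight 1: test it at two curvatures.* A shallow noisy well forces a long stretch of small steps before most iterates. A steep noisy well makes each such stretch expensive. Hence most iterates lie in a few short windows of the clock $\sum_t\eta_t$.

**Challenge 2: the gradient must be large during those windows.** A constant slope would be used up during the bursts.

*Insight 2: a valley with gates.* We fold a long valley into a ball and add nearly flat stretches, called gates. Each gate delays the iterate until the next window begins.

**Challenge 3: large steps invalidate the usual descent argument.** Its noise term accumulates over the entire burst.

*Insight 3: a pathwise energy inequality.* On a quadratic, the energy added by noise is controlled by the squared Hölder-$\frac12$ seminorm of the noise path, regardless of its duration.

## 3 Lower Bounds for RMSProp and Adam

**Theorem 1 (All schedules).** *Every $\epsilon$-accurate tuning satisfies*
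$$T=\Omega(\epsilon^{-3})\qquad\text{and}\qquad T=\tilde\Omega\Big(\epsilon^{-\frac52-\rho-\frac1{2(k-1)}}\Big).$$

**Theorem 2 (Schedules with few pieces).** *There is $c>0$ such that every $\epsilon$-accurate tuning with at most $c\,\epsilon^{-\min\{d,k\}/(k-1)}/\log^d(1/\epsilon)$ pieces satisfies*
$$T=\tilde\Omega(\epsilon^{-3-\rho}).$$

In both theorems the logarithms can be omitted when $d\ne k$.

**Proof.** For a set $I$ of indices, define its *mass* $S(I)=\sum_{t\in I}\eta_t$ and put $H(I)=\sum_{t\in I}\eta_t^2$. Given $\tau\ge4$, cut $\{1,\dots,T\}$ into consecutive *windows*, closing each as soon as its mass reaches $\tau$. Every window except possibly the last has mass in $[\tau,\tau+1]$.

**Stage I: most iterates lie in few windows.** The following lemma is proved in Appendix A.

**Lemma 1.** *For every $\tau\ge1$ there is an instance on which, for every tuning and every interval $I=\{s,\dots,t-1\}$ with $S(I)\le4\tau$,*
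$$\mathbb E\|\nabla f(x_t)\|\ge\frac c\tau\min\{1,\sqrt{H(I)}\}.$$

**Lemma 2.** *If a tuning is $\epsilon$-accurate and $4\le\tau\le c/\epsilon$, then some collection of at most $1+C\epsilon^2T/\sqrt\tau$ windows contains at least $T/2$ indices.*

*Proof of Lemma 2.* Call a window other than the last *quiet* if its value of $H$ is at most $(K\epsilon\tau)^2$. Here $K$ is a large constant, and we may assume $K\epsilon\tau\le1$.

Suppose $t$ lies in a window whose predecessor is not quiet. Lemma 1, applied from the start of that predecessor, gives $\mathbb E\|\nabla f(x_t)\|\ge cK\epsilon\ge2\epsilon$. There are therefore at most $T/2$ such indices. All other indices lie in the first window or in the successor of a quiet window.

To count the quiet windows, use the instance of Lemma 1 with parameter $1$. Let $I$ be an interval of mass in $[1,2]$, and put $H_t=\sum_{u\in I,\,u\le t}\eta_u^2\le2$. By Cauchy–Schwarz, omitting terms with $H_t=0$,
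$$1\le\sum_{t\in I}\sqrt{H_t}\cdot\sum_{t\in I}\frac{\eta_t^2}{\sqrt{H_t}}\le2\sqrt{H(I)}\sum_{t\in I}\sqrt{H_t}.$$
Hence $\sum_{t\in I}\mathbb E\|\nabla f(x_{t+1})\|\ge cH(I)^{-1/2}$.

A quiet window contains at least $\tau/4$ disjoint intervals of this kind. By convexity of $h\mapsto h^{-1/2}$, it contributes at least $c\tau^{3/2}/(K\epsilon\tau)$ to $\sum_t\mathbb E\|\nabla f(x_t)\|$. That sum is at most $\epsilon T$, so there are at most $C\epsilon^2T/\sqrt\tau$ quiet windows. ∎

**Stage II: large gradients on prescribed windows.** The next lemma is proved in Appendices B and C.

**Lemma 3.** *There are constants $\kappa,c_0,r_0>0$ with the following property. For $0<r\le r_0$, put $\gamma=\kappa r^{k-1}$ and $\tau=c_0r/\gamma$. Then $\tau\ge4$, and there is a positive integer*
$$N\ge c\,r^{-\min\{d,k\}}\qquad(\text{divided by }\log^d(1/r)\text{ if }d=k)$$
*such that, for every tuning and every choice of at most $N$ windows, some noiseless instance has $\|\nabla f(x_t)\|\ge\gamma/2$ throughout these windows.*

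**Stage III: combining the instances.** Suppose $\gamma\ge8\epsilon$ and $\tau\le c/\epsilon$. Let $V$ be the number of windows supplied by Lemma 2. Apply Lemma 3 to the $\min\{N,V\}$ of them that contain the most indices. Accuracy gives
$$\epsilon\ge\frac\gamma4\min\{1,N/V\}.$$
Thus $V\ge N\gamma/(4\epsilon)\ge2$, and Lemma 2 yields
$$T\ge cN\gamma\sqrt\tau\,\epsilon^{-3}.\tag{2}$$

Taking $r=r_0$ gives $T\ge c\epsilon^{-3}$. Next choose $r$ so that $\gamma=8\epsilon$. Then
$$r\asymp\epsilon^{1/(k-1)},\qquad \tau\asymp r/\epsilon,\qquad N=\tilde\Omega(\epsilon^{-\rho}/r).$$
Substituting in (2) proves Theorem 1.

For Theorem 2, keep this value of $r$. The number of pieces satisfies $p\le c'N$, where we may take the constant $c'$ as small as we wish. Let $\bar\eta=K\epsilon^2$ with $K$ large. The set $\{t:\eta_t\ge\bar\eta\}$ and its complement are each unions of at most $p$ intervals.

Consider an interval of the first set. Apart from at most $2/\bar\eta$ initial indices, each index $t$ is immediately preceded by a subinterval with mass in $[1,2]$ and $H\ge\bar\eta$. Lemma 1 with parameter $1$ then gives $\mathbb E\|\nabla f(x_t)\|\ge4\epsilon$. The first set therefore has at most $T/4+2p/\bar\eta$ elements. This is at most $T/2$, because (2) gives $T\ge cN\epsilon^{-2}$.

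The complement has mass at most $\bar\eta T$, so it meets at most $2p+\bar\eta T/\tau$ windows. If this number were at most $N$, Lemma 3 would make the left side of (1) at least $\gamma/4=2\epsilon$. Hence $\bar\eta T/\tau\ge N/2$, and
$$T\ge cN\tau\epsilon^{-2}=\tilde\Omega(\epsilon^{-3-\rho}).\qquad∎$$

## 4 Convergence Analysis of RMSProp and Adam

Put $\ell=\log(1/\epsilon)$, $\delta=\epsilon/\ell^2$, $n=\lceil\ell^2\delta^{-2}\rceil$ and $1-\beta_2=\epsilon^3$. A *phase* is a run of steps with a constant learning rate. We define two schedules, each of which repeats one cycle $J=\lfloor\delta^{-a}/4\rfloor$ times.

**Constant schedule.** A cycle is one phase of $n$ steps and mass $c_*$, where $c_*\le1$ is a constant fixed in Appendix E. Set $\alpha=1/2$ and $a=1+\rho$.

**Cyclic schedule ($k\ge3$).** Let $\tau\in[\delta^{-1/2},2\delta^{-1/2})$ be a power of two. A cycle consists of:

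1. phases of $n$ steps with masses $\tau,\tau/2,\dots,1$;
2. one *slow phase* of $\lceil n\ell\sqrt\tau\rceil$ steps with mass $1$;
3. phases of $n$ steps with masses $1,2,\dots,\tau$.

Set $\alpha=2/3$ and $a=\frac12+\max\{\rho,\frac12\}$. The rate ranges between $\tilde\Theta(\epsilon^{9/4})$ and $\tilde\Theta(\epsilon^{3/2})$.

**Theorem 3.** *Both schedules are $\epsilon$-accurate. The constant schedule has $T=\tilde{\mathcal O}(\epsilon^{-3-\rho})$. The cyclic schedule has $\tilde{\mathcal O}(\epsilon^{-a})$ pieces and*
$$T=\tilde{\mathcal O}\big(\epsilon^{-11/4-\max\{\rho,1/2\}}\big).$$

The constant schedule matches Theorem 2 for all $d$ and $k$. It matches Theorem 1 when $k=2$ or $d=1$. For $k=3$ and $d\ge2$, the cyclic schedule matches Theorem 1, and its number of pieces matches the threshold in Theorem 2. This gives Table 1.

**Proof.** The bounds on $T$ and on the number of pieces follow from the definitions. It remains to prove accuracy. Put $\Theta=\delta^{1/\alpha}$. Since $a\le1/\alpha$, we have $J\Theta\le1/4$.

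**Stage I: reduction to a deterministic statement.** Normalize $f(x_1)=0$. Let $\chi$ be smooth and nondecreasing, with $\chi(s)=s$ for $s\le1/2$ and $\chi$ constant on $[3/4,\infty)$. Then $\tilde f=\chi\circ f$ is bounded and is constant outside $B(0,R)$. Its derivatives of orders $1,\dots,k-1$ are globally bounded and Lipschitz.

Consider a modified run that uses $g_t$ until the first time $f(x_t)>1/2$, and uses $\nabla\tilde f(x_t)$ from then on. Its gradient estimates are unbiased for $\nabla\tilde f$ and bounded by $C$. Until the last paragraph of the proof we study this run and write $f$ for $\tilde f$.

The identity $m_t-g_t=-\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$ shows that the partial sums of $m_t-g_t$ are bounded. By Azuma's inequality and a union bound, with probability at least $1-\epsilon^{10}$,
$$\Big\|\sum_{u=s}^{t-1}\big(m_u-\nabla f(x_u)\big)\Big\|\le C\sqrt{\ell(t-s)}\qquad(1\le s<t\le T+1).\tag{3}$$

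**Stage II: one cycle.** Let $h_j$ be the value of $f$ at the start of cycle $j$, with $h_{J+1}=f(x_{T+1})$. Put $E_j=h_j-h_{j+1}+2\Theta$. Appendices D and E prove the following.

**Lemma 4.** *Assume (3). If $s\le t$ belong to one cycle, endpoints included, then $f(x_t)\le f(x_s)+\Theta$. Moreover, the average of $\|\nabla f(x_t)\|$ over cycle $j$ is at most $C_1E_j^\alpha$, for a constant $C_1$.*

**Stage III: counting cycles.** We use Yomdin's theorem for polynomials (Yomdin, 1983; Yomdin & Comte, 2004):

> If $Q$ is a polynomial of degree less than $k$ on $\mathbb R^d$ and $B$ is a ball of radius $r$, then $\{Q(x):x\in B,\ \|\nabla Q(x)\|\le\gamma\}$ can be covered by $C(d,k)$ intervals of length $\gamma r$.

We have $\Theta\le E_j\le C$. Fix $E=2^i\Theta\le C$ with $i\ge2$, and put $\gamma=E^\alpha\ge\delta$. Let $\mathcal V$ be the $2E$-neighborhood of $\{f(x):\|\nabla f(x)\|\le2C_1\gamma\}$.

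Cover $B(0,R)$ by $Cr^{-d}$ balls of radius $r=\gamma^{1/(k-1)}$. On each ball, the Taylor polynomial of degree $k-1$ approximates $f$ within $Cr^k$ and $\nabla f$ within $C\gamma$. Also $E\le Cr^k$. Yomdin's theorem and the boundedness of $f$ give
$$|\mathcal V|\le C\min\{1,r^{k-d}\}\le C\gamma^{1-\rho}.$$

Suppose $E\le E_j<2E$. By Lemma 4, cycle $j$ contains an iterate with gradient norm at most $2C_1\gamma$ and value in $[h_{j+1}-\Theta,h_j+\Theta]$. Hence $\mathcal V$ contains $[h_{j+1},h_j]$, an interval of length at least $E/2$.

The quantity $|\mathcal V\cap(-\infty,h_j]|$ thus falls by at least $E/2$ in each such cycle, and it rises by at most $\Theta$ in any cycle. There are at most $2(|\mathcal V|+J\Theta)/E$ such cycles. Summing over the $\mathcal O(\ell)$ values of $E$,
$$\frac1J\sum_jE_j^\alpha\le C\delta+C\sum_E\Big(\frac{\gamma^{2-\rho-1/\alpha}}J+\Theta E^{\alpha-1}\Big)\le C\delta+\frac{C\ell\delta^{1-a}}J\le C\ell\delta.$$
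So under (3) the average gradient norm is at most $C\epsilon/\ell\le\epsilon/2$.

We now return to the original run. Under (3), Lemma 4 gives $\tilde f(x_t)\le J\Theta\le1/4$, so the two runs coincide. On every sample path, Cauchy–Schwarz and $\beta_1^2<\beta_2$ give $\|P_tm_t\|\le C(1-\beta_2)^{-1/2}$. Assumption 3 then gives $\|\nabla f(x_t)\|\le C(1+\|x_t-x_1\|)\le\epsilon^{-6}$. The failure of (3) therefore adds at most $\epsilon^4$ to the expectation. ∎

## 5 Comparison with Existing Works

For SGD with arbitrary prescribed steps, Drori & Shamir (2020) prove lower bounds of order $\epsilon^{-4}$ with a Lipschitz gradient and $\epsilon^{-7/2}$ with a Lipschitz Hessian. These bounds also apply to aggregated outputs, and they use a dimension that grows with $1/\epsilon$. On quadratics, they obtain $\epsilon^{-4}$ for the iterates under constant and polynomially decaying steps. We share their principle of testing large steps with noise and small steps with a long slope.

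For criterion (1), Theorem 1 raises the exponent $7/2$ to the tight value $15/4$. It holds for Adam, in dimension three, with a bounded sublevel set. Theorem 2 covers polynomially many oscillations of the rate. The new ingredients are the two-curvature argument and the gated valley.

Our upper bound borrows from Fang et al. (2019) the idea of cutting the trajectory at exits from small balls and splitting a quadratic model by curvature. Its geometric phases resemble those of Ge et al. (2019). Fang et al. bound the gradient at an averaged point. Theorem 1 shows that no schedule gives their rate for the average over Adam's own iterates.

Our lower bounds concern RMSProp and Adam with deterministic bounded schedules and fixed $\beta_1,\zeta,v_0$. For fixed-dimension lower bounds against all algorithms with exact gradients, see arXiv:2612.39689.

## 6 Conclusion

With a Lipschitz Hessian and $d\ge3$, scheduling improves the exponent $4$ of Zhang et al. (2025) to $15/4$ and no further. Any polynomial improvement requires $\tilde\Omega(\epsilon^{-3/2})$ monotone pieces. Two questions remain open. For $k\ge4$ and $d\ge2$, our bounds over all schedules do not match. Also, we have proved the upper bounds only for the almost-sure form of the affine noise condition.

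## Appendix A: Proof of Lemma 1

Fix smooth, odd, nondecreasing functions $\phi_1,\phi_2$ that are constant on $[2,\infty)$. Require $\phi_1(x)=x$ and $\phi_2(x)=0$ on $[-1,1]$, together with $\phi_1(2)\le2$ and $\phi_2(2)=1/4$. For a small constant $\sigma\le1$, put
$$\lambda=\frac\sigma{8\tau},\qquad\phi=\lambda\phi_1+\sigma\phi_2,\qquad f(x)=\sum_{i=1}^d\int_0^{x^{(i)}}\phi.$$
Start at the origin. Since $|\phi|\le\sigma/2$, there is an unbiased oracle whose coordinates take the values $\pm\sigma$. Assumptions 1–4 hold for small $\sigma$ and $R\ge C/\sigma$. In the rest of this proof, constants are independent of $\sigma$.

Because $g_{u,i}^2=\sigma^2$, the step $a_u=\eta_u(v_{u,i}+\zeta)^{-1/2}$ is deterministic and lies in $[c\eta_u,C\eta_u]$. We work in one coordinate. The noise $\xi_u=g_u-\phi(x_u)$ is bounded by $2\sigma$ and has conditional variance at least $3\sigma^2/4$.

By discarding initial indices of $I$, we may assume $H(I)\le2$ without changing $\min\{1,H(I)\}$. Put $h=\sigma\sqrt{H(I)}$, which we may assume is positive. Condition on $\mathcal F_s$, and define
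$$\hat m_u=(1-\beta_1)\sum_{l=s}^u\beta_1^{u-l}\phi(x_l),\qquad Z_u=\sum_{w=s}^{u-1}a_w(m_w-\hat m_w).$$
Then
$$x_u=x_s-Z_u-\sum_{w=s}^{u-1}a_w\hat m_w,\tag{4}$$
$$m_w-\hat m_w=\beta_1^{w-s+1}m_{s-1}+(1-\beta_1)\sum_{j=0}^{w-s}\beta_1^j\xi_{w-j}.$$

The term with $m_{s-1}$ contributes at most $Ch$ to $|Z_u|$. For each fixed $j$, the partial sums of $a_w\xi_{w-j}$ form a martingale. Doob's inequality, summed with weights $(1-\beta_1)\beta_1^j$, gives $\mathbb E\max_{s\le u\le t}|Z_u|\le Ch$.

Next write $X=x_s-Z_t=Y-\sum_{u\in I}b_u\xi_u$. Here $Y$ is $\mathcal F_s$-measurable, and the coefficients $b_u\ge(1-\beta_1)a_u$ are deterministic. Orthogonality and Azuma's inequality give
$$\mathbb EX^2\ge Y^2+\tfrac34\sigma^2\sum b_u^2\ge ch^2,\qquad\mathbb EX^4\le C(\mathbb EX^2)^2.$$
By the Paley–Zygmund and Markov inequalities, there is a constant $c_1>0$ such that, with probability at least $c_1$,
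$$|X|\ge c_1h\qquad\text{and}\qquad\max_u|Z_u|\le Ch.$$

We claim that $|x_t|\ge c_1h/2$ on this event. Suppose not.

First, $|x_u|\le1$ for all $s\le u\le t$. Otherwise let $u$ be the last index with $|x_u|>1$. For $u\le w<t$ we have $|\hat m_w|\le\sigma\beta_1^{w-u}+\lambda$. Then (4) gives $|x_t-x_u|\le C(h+\sigma+\lambda\tau)\le C\sigma$, which is impossible for small $\sigma$.

Thus $\phi(x_u)=\lambda x_u$ throughout. With $x^*=\max_{s\le u\le t}|x_u|$, we get $\sum_wa_w|\hat m_w|\le C\sigma x^*$. By (4), $x^*\le|x_t|+Ch+C\sigma x^*$, so $x^*\le Ch$. Using (4) again, $|x_t|\ge|X|-C\sigma h\ge c_1h/2$ for small $\sigma$. This contradiction proves the claim.

Since $\phi$ is odd and nondecreasing, $\mathbb E|\phi(x_t)|\ge c_1^2\lambda h/2$. Fixing $\sigma$ proves the lemma. ∎

## Appendix B: Lemma 5 and Its Proof

**Lemma 5.** *For small $r$, the cube $[0,1/r]^d$ contains a self-avoiding lattice path with at least $N+1$ unit edges, where $N$ satisfies the bound in Lemma 3. The length along the path between any two of its points $y,y'$ is at most $C(1+\|y-y'\|)^k$.*

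*Proof.* The Hilbert ordering (Butz, 1971) is a path with unit steps that visits each point of $\{0,\dots,2^b-1\}^d$ once, and visits the points of each dyadic subcube consecutively.

Stretch every coordinate axis as follows. The gap between $i-1$ and $i$ has *level* $\nu$ if $2^\nu$ is the largest power of two dividing $i$. Give that gap the length $w_\nu=\lceil2^{\nu d/k}\rceil$. The image is a self-avoiding lattice path of length at least $2^{bd}-1$, in a cube of side
$$\sum_{\nu<b}2^{b-1-\nu}w_\nu\le2^b\sum_{\nu<b}2^{\nu(d/k-1)}.$$
This is $\mathcal O(2^b)$ if $d<k$, $\mathcal O(b2^b)$ if $d=k$, and $\mathcal O(2^{bd/k})$ if $d>k$. Take the largest $b$ for which the side is at most $1/r$, and let $N=2^{bd}-2$.

It remains to bound lengths along the path. Call the images of the original points *nodes* and those of the original edges *links*. A link crossing a gap of level $\nu$ joins different dyadic cubes of side $2^\nu$. Its index is therefore a multiple of $2^{\nu d}$. Since $k\ge2$, the stretched length within a dyadic cube of side $2^l$ is at most
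$$\sum_{\nu<l}2^{(l-\nu)d}w_\nu\le C2^{ld}.$$
Two distinct nodes whose smallest common dyadic cube has side $2^l$ are at distance at least $2^{(l-1)d/k}$. So the length between nodes at distance $D$ is at most $CD^k$.

Now let $y,y'$ be arbitrary points of the path, at distance $D$. If each is within $D$ of an end of its own link, the bound for nodes suffices.

Otherwise one of them is more than $D$ from both ends of its link. The other then lies strictly inside the same coordinate gap, of level $\nu$ say, so both links cross this gap. If the links coincide, we are done. If not, their ends on one side of the gap are within distance $D$. The length between these ends is at most $CD^k$ and at least $2^{\nu d}-1\ge w_\nu-1$. The length from $y$ to $y'$ is therefore at most $CD^k+2w_\nu\le C(1+D)^k$. ∎

## Appendix C: Proof of Lemma 3

In this proof, the constants $C$ are independent of $\kappa$ and $c_0$.

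**Step 1: the valley.** Take the path of Lemma 5. Round each corner, within distance $1/4$ of it, using copies of one fixed smooth arc. Parametrize the resulting curve $\Gamma$ by length, and let $s_j$ be the parameter of the midpoint of the $j$-th unit edge. The curve is straight and parallel to an axis on $[s_j-\frac14,s_j+\frac14]$, and $s_{j+1}-s_j\ge\frac12$.

For $y$ near $\Gamma$, let $s(y)$ be the parameter of the nearest point, and let $q(y)=\frac12\operatorname{dist}(y,\Gamma)^2$. For a small constant $a_0$, define the tube
$$\mathcal T=\{y:\operatorname{dist}(y,\Gamma)\le a_0,\ s_1-\tfrac14\le s(y)\le s_{N+1}+\tfrac14\}.$$
The curve has only finitely many local shapes. Hence $s$ and $q$ are smooth on the $a_0$-neighborhood of $\mathcal T$, with derivatives of orders $1,\dots,k$ bounded by $C$. There they satisfy
$$\langle\nabla s,\nabla q\rangle=0,\qquad\|\nabla q\|^2=2q,\qquad\|\nabla s\|\ge\tfrac12.$$

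Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(-\frac1{10},\frac1{10})$ and equals $1$ on $[-\frac1{20},\frac1{20}]$. For $\theta_1,\dots,\theta_N\in[0,1]$ and $\theta_{N+1}=1$, set
$$F(y)=q(y)-U(s(y)),\qquad U(0)=0,\qquad U'(s)=1-\sum_j\theta_j\psi(s-s_j).$$
*Gate $j$* is the region $|s-s_j|<1/10$. Wherever $U'=1$, we have $\|\nabla F\|\ge1/2$.

**Step 2: extension to an instance.** We use Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4):

> Suppose a jet of order $k-1$ on a closed subset of $\mathbb R^d$ is bounded by $K$, and the Taylor remainders of its components of order $j$ are at most $K\|x-x'\|^{k-j}$. Then it extends to a function on $\mathbb R^d$ whose derivatives of orders $0,\dots,k-1$ are bounded and Lipschitz, with constant $C(d,k)K$.

The jet of $F$ on $\mathcal T$ satisfies the remainder condition with a constant $K$. For $\|y-y'\|\le a_0$, this is Taylor's theorem. For larger distances, it follows from the bounds on derivatives of positive order and from Lemma 5, which gives $|F(y)-F(y')|\le C(1+\|y-y'\|)^k$. Lemma 5 also gives $|F|\le Cr^{-k}$.

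Consequently the jet of $r^kF(x/r)$ on $r\mathcal T$ extends to a function $f_0$, with bounds independent of $r$ and $\theta$. Fix a smooth $\Psi\ge0$ that vanishes on $B(0,\sqrt d+1)$ and equals $\|x\|$ for large $x$. Put
$$f=\kappa(f_0+\Psi),\qquad x_1=r\,\Gamma(s_1-\tfrac15),\qquad g_t=\nabla f(x_t).$$
Assumptions 1–4 hold for small $\kappa$ and $R\ge C/\kappa$. On $r\mathcal T$, we have $\nabla f(x)=\gamma\nabla F(x/r)$.

**Step 3: Adam follows the valley.** Let $y_t=x_t/r$. We show by induction that, for every $\theta$:

- $y_t\in\mathcal T$;
- $s(y_t)$ is nondecreasing;
- $s(y_t)<s_j$ whenever $\theta_j=1$.

While the iterates lie in $\mathcal T$,
$$\|y_{t+1}-y_t\|\le C\eta_t\gamma/r\le C\kappa.\tag{5}$$
Hence $m_t=\gamma(1-\beta_1^t)(\nabla F(y_t)+\mathcal O(\kappa))$. Also $v_{t,i}=\beta_2^tv_0+\mathcal O(\gamma^2)$, so $P_t$ is a scalar multiple of $\mathrm{Id}+\mathcal O(\kappa)$. Therefore
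$$y_{t+1}=y_t-h_t\big(\nabla F(y_t)+\mathcal O(\kappa)\big),\qquad0\le h_t\le C\kappa.$$
Since $\langle\nabla F,\nabla q\rangle=2q$, we obtain $q(y_{t+1})\le(1-2h_t)q(y_t)+C\kappa h_t$. Thus $q(y_t)\le C\kappa$, which is less than $a_0^2/2$ for small $\kappa$.

Outside the gates, $s(y_{t+1})-s(y_t)=h_t(\|\nabla s\|^2+\mathcal O(\kappa))\ge0$.

Near a gate, the curve has a coordinate direction $e$, and $\langle g_t,e\rangle=-\gamma U'\le0$. Just before entry, the formula for $m_t$ gives $\langle m_t,e\rangle\le0$. The momentum recursion preserves this sign inside the gate. Since $P_t$ is diagonal, $s(y_t)$ is nondecreasing there too.

Finally, suppose $\theta_j=1$. Once $s(y_t)\ge s_j-1/20$, the component $\langle m_t,e\rangle$ is multiplied by $\beta_1$ at every step. The total advance beyond $s_j-1/20$ is at most $C\kappa<1/20$. This completes the induction.

**Step 4: setting the gates.** By (5), we can choose $c_0$ so that $s(y_t)$ advances by at most $1/20$ within any window. Then decrease $\kappa$ so that $\tau=c_0\kappa^{-1}r^{2-k}\ge4$.

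Let $t_1<t_2<\cdots$ be the first indices of the chosen windows. Start with every $\theta_j=1$, and fix these parameters in order. If setting $\theta_j=0$ gives $s(y_{t_j})\le s_j+1/5$, keep $\theta_j=0$. Otherwise choose $\theta_j$ so that
$$s(y_{t_j})=s_j+1/5.$$
Such a value exists because $y_{t_j}$ is continuous in $\theta_j$, and $\theta_j=1$ gives $s(y_{t_j})<s_j$.

In either case $s(y_t)\le s_j+1/4$ up to the end of window $j$. Later gates therefore do not affect this part of the run. During window $j$, every gate $i\le j$ with $\theta_i\ne0$ has already been passed, since $s(y_t)\ge s(y_{t_i})=s_i+1/5$. Hence $U'=1$ and $\|\nabla f(x_t)\|\ge\gamma/2$ throughout the window. ∎

## Appendix D: Lemma 6 and Its Proof

Assume all rates are positive, and put $S_t=\sum_{u<t}\eta_u$. For a sequence on an interval of indices, define
$$[y]=\max_{s<t}\frac{\|y_t-y_s\|}{\sqrt{S_t-S_s}}.$$
By Cauchy–Schwarz, $[y]^2$ is subadditive over consecutive intervals that share an endpoint.

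**Lemma 6.** *Let $\varphi(y)=by+\lambda y^2/2$ on $\mathbb R$, with $|\lambda|\eta_t\le1/2$. Suppose that*
$$y_{t+1}=y_t-\eta_t\varphi'(y_t)+B_{t+1}-B_t\qquad(t_1\le t<t_2).$$

*(a) We have $\varphi(y_{t_2})-\varphi(y_{t_1})\le-\frac18[y]^2+\frac52[B]^2$.*

*(b) Let $u\ge1$, and suppose $S_{t_0}-S_{t_1}$ and $S_{t_2}-S_{t_0}$ lie in $[u,2u]$. Suppose also that $y_{t_0}=B_{t_0}=0$, $|y_t|\le Au$ and $|B_t|\le A(1+|S_t-S_{t_0}|)$. Then $|b|\le(15+|\lambda|)A$.*

*Proof.* Solve the recursion $\bar B_{t+1}=\bar B_t+\lambda\eta_t(B_t-\bar B_t)$. If $\lambda\ge0$, solve it forward from $\bar B_{t_1}=B_{t_1}$. If $\lambda<0$, solve it backward from $\bar B_{t_2}=B_{t_2}$.

In both cases $\bar B_t$ is a convex combination of the values $B_s$. Let $\mu_t$ be the mean of $|S_s-S_t|$ under its weights. In the two cases, respectively,
$$\mu_{t+1}=\eta_t+(1-\lambda\eta_t)\mu_t,\qquad\mu_t=\frac{\mu_{t+1}+\eta_t}{1+|\lambda|\eta_t}.$$
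By induction, $|\lambda|\mu_t\le1$.

Put $w=B-\bar B$ and $z=y-w$. Then
$$w_{t+1}-w_t=B_{t+1}-B_t-\lambda\eta_tw_t,\qquad z_{t+1}=z_t-\eta_t\varphi'(z_t).$$
In particular, $\varphi'(z_{t+1})=(1-\lambda\eta_t)\varphi'(z_t)$. So $\varphi'(z_t)$ has constant sign and monotone modulus.

(a) Let $u=S_{t_2}-S_{t_1}$. Jensen's inequality gives $|w_t|\le[B]\min\{u,1/|\lambda|\}^{1/2}$. It follows that $[w]\le2[B]$: use the recursion for $w$ when $S_t-S_s\le1/|\lambda|$, and the bound on $|w_t|$ otherwise.

Let $G=\sum_{t_1\le t<t_2}\eta_t\varphi'(z_t)^2$. Then $[z]^2\le G$ and $\varphi(z_{t_2})-\varphi(z_{t_1})\le-G/2$.

At one endpoint $w$ vanishes. At the other endpoint $e$, the modulus of $\varphi'(z_t)$ is smallest, so $u\varphi'(z_e)^2\le G$. Hence
$$|\varphi(y_e)-\varphi(z_e)|\le\sqrt G\,[B]+\tfrac12[B]^2\le\tfrac14G+\tfrac32[B]^2.$$
Combining these bounds with $[y]^2\le2G+8[B]^2$ proves (a).

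(b) Here $|B_t|\le3Au$, so $|z_t|\le7Au$. On one side of $t_0$, we have $|\varphi'(z_t)|\ge|\varphi'(z_{t_0})|$ throughout. Summing the steps of $z$ on that side gives $|\varphi'(z_{t_0})|\le14A$. Also,
$$|\lambda w_{t_0}|\le|\lambda|A(1+\mu_{t_0})\le(|\lambda|+1)A.$$
The claim follows from $b=\varphi'(z_{t_0})+\lambda w_{t_0}$. ∎

## Appendix E: Proof of Lemma 4

Fix a cycle, and write $E=E_j$.

**Step 1: the perturbations.** The gradient estimates are bounded. Hence the entries of $P_t$ lie in $[c,C]$, and $\|P_{t+1}^{-1}-P_t^{-1}\|\le C\epsilon^3$. A cycle has $\tilde{\mathcal O}(\epsilon^{-9/4})$ steps, so the total variation of $P_t^{-1}$ over it is at most $\sqrt\delta$.

Let $W_t=\sum_{u<t}\eta_u(m_u-\nabla f(x_u))$. By (3), $[W]^2\le C\ell\eta$ on a phase with rate $\eta$. Summing over the phases, we obtain for either schedule
$$[W]^2\le C\Theta/\ell\quad\text{on the cycle}.\tag{6}$$

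Let $\nu=1$ for the constant schedule and $\nu=2$ for the cyclic one. Take a subinterval $[t_1,t_2]$ of the cycle and an index $t_0$ in it. Let $Q$ be the Taylor polynomial of $f$ of degree $\nu$ at $x_{t_0}$. Put $P=P_{t_0}$ and $\omega=\max_{t_1\le t\le t_2}\|x_t-x_{t_0}\|$. The update can be written as
$$P^{-1}(x_{t+1}-x_t)=-\eta_t\nabla Q(x_t)+B_{t+1}-B_t,$$
where $B_{t_0}=0$ and
$$B_{t+1}-B_t=-(W_{t+1}-W_t)-\eta_t\nabla(f-Q)(x_t)+(P^{-1}-P_t^{-1})(x_{t+1}-x_t).$$
Taylor's theorem and summation by parts give, for $s<t$,
$$\|B_t-B_s\|\le\|W_t-W_s\|+C\omega^\nu(S_t-S_s)+C\sqrt\delta\,[x]\sqrt{S_t-S_s}.\tag{7}$$

Substitute $y=P^{-1/2}(x-x_{t_0})$ and diagonalize $P^{1/2}\nabla^2Q\,P^{1/2}$. This gives $d$ scalar recursions of the form in Lemma 6, with $|\lambda|\le C$. Their forcing terms are the components of $P^{1/2}B$.

**Step 2: descent.** Take $t_0=t_1$ and $u=S_{t_2}-S_{t_1}$. Since $\omega\le[x]\sqrt u$, inequality (7) and Taylor's theorem give
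$$[B]\le[W]+C(u\omega^{\nu-1}+\sqrt\delta)[x],\qquad|(f-Q)(x_{t_2})|\le Cu\omega^{\nu-1}[x]^2.$$
Sum Lemma 6(a) over the components. For a sufficiently small constant $c_*$, the error terms containing $[x]^2$ are absorbed, and (6) yields
$$f(x_{t_2})-f(x_{t_1})\le-c[x]^2+C\Theta/\ell\qquad\text{if }u\omega^{\nu-1}\le c_*.\tag{8}$$

For the constant schedule, this condition holds on every subinterval of the cycle.

For the cyclic schedule, the cycle has mass at most $4\tau$. Cut any subinterval into segments, ending each when its displacement first reaches $c_*/(8\tau)$. A single step has length at most $C\tau/n=o(1/\tau)$, so (8) applies to every segment. On a completed segment, $[x]^2\ge c\tau^{-3}\ge c\Theta$, which absorbs the term $C\Theta/\ell$. Only the last segment retains that term.

By subadditivity, both schedules therefore satisfy
$$f(x_t)+c[x]_{[s,t]}^2\le f(x_s)+\Theta\tag{9}$$
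for all $s\le t$ in the cycle. This proves the first assertion. It also shows that $E\ge\Theta$, and that $[x]^2\le CE$ on the whole cycle.

**Step 3: all iterates.** Any index $t$ of the cycle lies in a subinterval of mass between $c_*$ and $2$. Over this subinterval, sum the identity
$$\eta_u\nabla f(x_u)=-P_u^{-1}(x_{u+1}-x_u)-(W_{u+1}-W_u).$$
Summation by parts and the Lipschitz continuity of $\nabla f$ give
$$\|\nabla f(x_t)\|\le C([x]+[W])\le C\sqrt E.\tag{10}$$
This finishes the proof for the constant schedule.

**Step 4: the slow phase.** Let $t_0$ lie in the slow phase of the cyclic schedule. We claim that $\|\nabla f(x_{t_0})\|\le CE^{2/3}$. Since $\nabla f$ is bounded, we may assume $E\le1$.

Put $u=E^{-1/3}$. Since $E\ge\delta^{3/2}$, we have $1\le u\le\tau$. The cycle thus contains an interval around $t_0$ with mass in $[u,2u]$ on each side. On this interval,
$$\omega\le C\sqrt{Eu}=CE^{2/3}u,\qquad\omega^2\le CE^{2/3}.$$

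By (3), any part of a phase of mass $b$ changes $W$ by at most $Cb\sqrt{\ell/n}\le Cb\delta$. The masses double as we move away from the slow phase. So the phases met between $t_0$ and $t$ have total mass at most $2+2|S_t-S_{t_0}|$, and
$$\|W_t-W_{t_0}\|\le C\delta(1+|S_t-S_{t_0}|).$$
Moreover, $\delta\le E^{2/3}$ and $\sqrt\delta\,[x]\le CE^{5/6}\le CE^{2/3}$. Inequality (7) now gives
$$\|B_t\|\le CE^{2/3}(1+|S_t-S_{t_0}|).$$
Lemma 6(b), applied in each component with $A=CE^{2/3}$, proves the claim.

The other phases contain $\mathcal O(n\ell)$ steps, which is a fraction $\mathcal O(\tau^{-1/2})$ of the cycle. By (10), and since $\tau^{-1/2}\le\delta^{1/4}\le E^{1/6}$, the average gradient norm over the cycle is at most
$$C\big(E^{2/3}+\tau^{-1/2}E^{1/2}\big)\le CE^{2/3}.\qquad∎$$
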